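\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The precision guarantee for quantum tomography from one averaging inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sugiyama, Turner, and Murao derived a finite-sample confidence level for the projected least squares estimate of a quantum state, valid for all informationally complete measurements.
Their proof treats the Bloch coordinates separately, combines them by a union bound, and draws on results from probability, convex analysis, and the theory of fidelity.
We give a proof of about one page that has a single lemma and uses only calculus, linear algebra, and Markov's inequality.
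It covers the Hilbert-Schmidt distance, the trace distance, and the infidelity with the original constants.
The conclusion is also stronger, since the original sum of $d^{2}-1$ exponentials is replaced by one exponential that is no larger than the largest of them.
\end{abstract}
\maketitle

\section{Introduction}

An experimental estimate can be trusted only as far as its error can be bounded.
In quantum state tomography such a bound must hold for the finite amount of data actually taken, and it must be computable without knowledge of the state.
Sugiyama, Turner, and Murao \cite{STM} obtained a bound of this kind for the estimator that fits the data by least squares and then moves to the nearest density matrix.
Their proof passes through four lemmas.
Hoeffding's inequality \cite{Hoeffding} is applied to each Bloch coordinate, a union bound controls the $\ell_{\infty}$-norm of the error, and this norm is converted to the Euclidean norm.
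The infidelity is reached through its comparison with the trace distance, which goes back to Fuchs and van de Graaf \cite{FvdG}.

Several later works treat the error as a single matrix or vector.
In \cite{GKKT}, matrix concentration gives rank-dependent bounds for the same estimator, and in \cite{Yu}, McDiarmid's inequality is applied to the Hilbert-Schmidt error of Pauli tomography.
These results concern particular families of measurements.
In \cite{dGK}, which is closest in aim to the present work, arbitrary measurements are handled with a dimension-free prefactor.
However, that argument starts from a matrix Bernstein inequality, and its exponent carries a correction factor that is absent from \cite{STM}.
In probability theory, Pinelis \cite{Pinelis} proved a dimension-free Hoeffding inequality by means of the function $\cosh\|\bm{x}\|$, and refinements appear in \cite{JS}.
There each summand lies in a ball centered at its mean.
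In tomography the mean depends on the unknown state, and recentering can double the radius, which costs a factor of four in the exponent.

Here we use Pinelis's function, but expand it around the center of the ball instead of around the mean.
This takes a few lines, loses no constant, and bounds the Euclidean error directly, so the union bound and the $\ell_{\infty}$-norm are no longer needed.
We also replace the Fuchs--van de Graaf inequality by a calculation with real numbers.
The result is a self-contained proof of a stronger form of the theorem of \cite{STM}.

\section{Preliminaries}

The setting is that of \cite{STM}.
Let $d\ge 2$ be the dimension of the Hilbert space and put $D:=d^{2}-1$.
Fix traceless Hermitian matrices $\lambda_{1},\ldots,\lambda_{D}$ with $\Tr[\lambda_{\alpha}\lambda_{\beta}]=2\delta_{\alpha\beta}$.
Every Hermitian matrix of unit trace equals $\rho(\bm{s})=I/d+\bm{s}\cdot\bm{\lambda}/2$ for exactly one Bloch vector $\bm{s}\in\mathbb{R}^{D}$, and the density matrices correspond to a compact convex set $S$ with nonempty interior.
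We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|X\|_{2}:=(\Tr[X^{\dagger}X])^{1/2}$ for a matrix, so that
\begin{equation}
 \|\rho(\bm{s}')-\rho(\bm{s})\|_{2}=\|\bm{s}'-\bm{s}\|/\sqrt{2}.
 \label{eq:iso}
\end{equation}

The experiment consists of $N$ independent trials on an unknown state $\rho=\rho(\bm{s})$.
For $j=1,\ldots,J$, a fixed number $n^{(j)}\ge 1$ of the trials use a positive operator-valued measure (POVM) $\{\Pi^{(j)}_{m}\}_{m}$ with finitely many outcomes, and $\sum_{j}n^{(j)}=N$.
The $(j,m)$-th entry of the vector $\bm{f}_{N}$ is the fraction of those $n^{(j)}$ trials that give outcome $m$.
By Born's rule,
\begin{equation}
 \EE\bm{f}_{N}=\bm{a}_{0}+A\bm{s},
 \qquad
 [\bm{a}_{0}]_{(j,m)}:=\tfrac{1}{d}\Tr[\Pi^{(j)}_{m}],
 \qquad
 A_{(j,m),\alpha}:=\tfrac{1}{2}\Tr[\Pi^{(j)}_{m}\lambda_{\alpha}].
 \label{eq:born}
\end{equation}
The measurements are informationally complete (IC) when the $\Pi^{(j)}_{m}$ span the Hermitian matrices.
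In that case $A$ is injective.

The loss functions are the Hilbert-Schmidt distance, the trace distance, and the infidelity.
With $|X|:=\sqrt{X^{\dagger}X}$, they read
\begin{equation}
 \Delta^{\mathrm{HS}}(\rho',\rho):=\tfrac{1}{\sqrt{2}}\|\rho'-\rho\|_{2},
 \quad
 \Delta^{\mathrm{T}}(\rho',\rho):=\tfrac{1}{2}\Tr|\rho'-\rho|,
 \quad
 \Delta^{\mathrm{IF}}(\rho',\rho):=1-\bigl(\Tr|\sqrt{\rho}\sqrt{\rho'}|\bigr)^{2}.
\end{equation}

\section{Results}

Put $B:=(A^{T}A)^{-1}A^{T}$.
The linear least squares (LLS) and extended norm-minimization (ENM) estimates of \cite{STM} are
\begin{equation}
 \bm{s}^{\mathrm{LLS}}_{N}:=B(\bm{f}_{N}-\bm{a}_{0}),
 \qquad
 \bm{s}^{\mathrm{ENM}}_{N}:=\argmin_{\bm{s}'\in S}\|\bm{s}'-\bm{s}^{\mathrm{LLS}}_{N}\|.
\end{equation}
By equation (\ref{eq:iso}), $\rho^{\mathrm{ENM}}_{N}:=\rho(\bm{s}^{\mathrm{ENM}}_{N})$ is the density matrix nearest to $\rho(\bm{s}^{\mathrm{LLS}}_{N})$ in the norm $\|\cdot\|_{2}$.
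The measurements enter the confidence level through the numbers
\begin{equation}
 h_{j\alpha}:=\max_{m}B_{\alpha,(j,m)}-\min_{m}B_{\alpha,(j,m)},
 \qquad
 c_{\alpha}:=\sum_{j=1}^{J}\frac{N}{n^{(j)}}\,h_{j\alpha}^{2},
 \qquad
 \bar{c}:=\frac{1}{D}\sum_{\alpha=1}^{D}c_{\alpha}.
\end{equation}
Each $c_{\alpha}$ is positive.
Otherwise the $\alpha$-th coordinate of $\bm{s}^{\mathrm{LLS}}_{N}$ would not depend on the data, whereas its mean is $s_{\alpha}$ for every $\bm{s}\in S$.

\begin{theorem}[Confidence level with a single exponential]\label{thm:main}
Let the measurements be IC, and set
\begin{equation}
 b:=\begin{cases}
   8/D & \text{for } \Delta=\Delta^{\mathrm{HS}},\\
   16/(dD) & \text{for } \Delta=\Delta^{\mathrm{T}},\\
   4/(dD) & \text{for } \Delta=\Delta^{\mathrm{IF}}.
 \end{cases}
\end{equation}
For every state $\rho$, all positive integers $n^{(j)}$ with sum $N$, and every $\delta>0$,
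\begin{equation}
 \PP\bigl[\Delta(\rho^{\mathrm{ENM}}_{N},\rho)>\delta\bigr]
 \;\le\; 2\exp\Bigl[-\frac{b}{\bar{c}}\,\delta^{2}N\Bigr]
 \;\le\; 2\sum_{\alpha=1}^{D}\exp\Bigl[-\frac{b}{c_{\alpha}}\,\delta^{2}N\Bigr].
 \label{eq:main}
\end{equation}
\end{theorem}
The inequality between the two outer expressions is Theorem 1 of \cite{STM}.
The only property of $B$ that we use is $BA=I$, so the statement holds for any other left inverse as well.

The complete proof is in Appendix \ref{app:proof}, and its idea is as follows.
If a random vector lies in some ball of radius $R$, then replacing it by its mean lowers the expectation of $\cosh\|\cdot\|$ by a factor of at most $e^{R^{2}/2}$.
The LLS error is a sum with one term for each trial.
Replacing these terms by their means, one after another, turns the error into zero, and the accumulated factor gives its tail bound.
What remains is the deterministic fact that each loss of the ENM estimate is at most a constant times the length of the LLS error.

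\section{Analysis}

Let us compare the two proofs.
Both contain the same elementary estimates for the projection and for the trace distance.
The argument of \cite{STM} needs four more ingredients: Hoeffding's inequality, the union bound, the passage from $\ell_{\infty}$ to $\ell_{2}$, and the inequality $\Delta^{\mathrm{IF}}\le 2\Delta^{\mathrm{T}}$.
Our whole probabilistic argument has about the length of a proof of the first ingredient alone, and the second and third do not occur in it.
The fourth is usually proved by constructing a measurement that attains the fidelity, or from the Powers-St{\o}rmer inequality \cite{PS}.
In its place we need only $(\sqrt{\mu}-\sqrt{\nu})^{2}\le|\mu-\nu|$ for numbers $\mu,\nu\ge 0$.

The deleted steps were also lossy, and removing them gives an improvement of the kind asked for in Appendix A of \cite{STM}.
Take the example of that paper, in which $k$ qubits are measured equally often in each of the $3^{k}$ Pauli settings with detection efficiency $0<\eta\le 1$.
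For the left inverse used there, Theorem \ref{thm:main} becomes
\begin{equation}
 \PP\bigl[\Delta^{\mathrm{T}}(\rho^{\mathrm{ENM}}_{N},\rho)>\delta\bigr]
 \le 2\exp\Bigl[-\frac{2\delta^{2}N}{(1+9/\eta^{2})^{k}-1}\Bigr],
 \label{eq:qubits}
\end{equation}
as we calculate in Appendix \ref{app:qubits}.
At $\eta=1$ the denominator is $10^{k}-1$, in agreement with the scaling found in \cite{Yu}, while the slowest term of the original sum has $12^{k}-3^{k}$.
For $k=2$, $\eta=0.9$, and $\delta=0.07$, equation (\ref{eq:qubits}) certifies a $99\%$ confidence level with $N=79{,}000$.
The original formula requires $N>157{,}000$.

\section{Summary}

We derived the confidence level of the ENM estimator from one averaging inequality, for all finite dimensions, IC measurements, and sample sizes, and for all three loss functions of \cite{STM}.
The proof needs no union bound and assumes no theorem on concentration or fidelity.
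It yields a formula that contains a single exponential and always certifies a higher confidence level than the original one.

\appendix

\begin{center}
{\Large\bf Appendix}
\end{center}

Appendix \ref{app:proof} contains the entire proof of Theorem \ref{thm:main}, followed by the sources of its ideas.
Appendix \ref{app:qubits} is needed only for the example in equation (\ref{eq:qubits}).

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We begin with the averaging inequality.
Its hypothesis places no condition on the center of the ball.

\begin{lemma}[Averaging inequality]\label{lem:avg}
If a random vector $\bm{Y}\in\mathbb{R}^{D}$ takes finitely many values, all in one closed ball of radius $R$, then
\begin{equation}
 \EE\cosh\|\bm{Y}\|\le e^{R^{2}/2}\cosh\|\EE\bm{Y}\|.
\end{equation}
\end{lemma}
\textbf{Proof} (Lemma \ref{lem:avg})
The function $G(\bm{x}):=\cosh\|\bm{x}\|$ is a power series in $\|\bm{x}\|^{2}$, and so it is smooth.
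At $\bm{x}\ne\bm{0}$ its Hessian has the eigenvalue $\cosh\|\bm{x}\|$ along $\bm{x}$ and the eigenvalue $\sinh\|\bm{x}\|/\|\bm{x}\|\le\cosh\|\bm{x}\|$ in the orthogonal directions.
Hence $\nabla^{2}G\le G\,I$, at the origin too by continuity.

Write $\bm{Y}=\bm{z}+\bm{W}$, where $\bm{z}$ is the center of the ball, and put $g(u):=\EE\,G(\bm{z}+u\bm{W})$.
Since $\|\bm{W}\|\le R$, we have $(\log g)''\le g''/g\le R^{2}$.
Taylor's formula at $u=0$ gives
\begin{equation}
 \log g(1)
 \le \log G(\bm{z})+\nabla\log G(\bm{z})\cdot\EE\bm{W}+\frac{R^{2}}{2}
 \le \log G(\bm{z}+\EE\bm{W})+\frac{R^{2}}{2}.
\end{equation}
The last step uses the convexity of $\log G$, which holds because $\log\cosh$ is convex and increasing on $[0,\infty)$.
$\blacksquare$

\medskip
We now apply the lemma once for each trial.

\medskip
\noindent
\textbf{Proof} (Theorem \ref{thm:main})
First, we bound the LLS error $\bm{\xi}:=\bm{s}^{\mathrm{LLS}}_{N}-\bm{s}$.
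If trial $i$ uses the $j$-th POVM and gives outcome $m$, let $\bm{Y}_{i}$ be the $(j,m)$-th column of $B$ divided by $n^{(j)}$.
These vectors are independent, and equation (\ref{eq:born}) together with $BA=I$ gives
\begin{equation}
 \bm{\xi}=B(\bm{f}_{N}-\EE\bm{f}_{N})=\sum_{i=1}^{N}(\bm{Y}_{i}-\EE\bm{Y}_{i}).
 \label{eq:sum}
\end{equation}
The vector $\bm{Y}_{i}$ lies in a box with sides $h_{j\alpha}/n^{(j)}$, hence in a ball whose radius $R_{i}$ is half the diagonal of that box.
Thus
\begin{equation}
 v:=\sum_{i=1}^{N}R_{i}^{2}=\sum_{j,\alpha}\frac{h_{j\alpha}^{2}}{4n^{(j)}}=\frac{D\bar{c}}{4N}.
\end{equation}
Let $\bm{\xi}_{i}$ be the $i$-th partial sum in equation (\ref{eq:sum}), with $\bm{\xi}_{0}=\bm{0}$, and let $t>0$.
Given the first $i-1$ outcomes, $t\bm{\xi}_{i}$ lies in a ball of radius $tR_{i}$ and has mean $t\bm{\xi}_{i-1}$.
Lemma \ref{lem:avg} therefore gives $\EE\cosh\|t\bm{\xi}_{i}\|\le e^{t^{2}R_{i}^{2}/2}\,\EE\cosh\|t\bm{\xi}_{i-1}\|$, and so $\EE\cosh\|t\bm{\xi}\|\le e^{t^{2}v/2}$.
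For $\epsilon>0$, Markov's inequality with $t=\epsilon/v$ yields
\begin{equation}
 \PP\bigl[\|\bm{\xi}\|>\epsilon\bigr]
 \le\frac{e^{t^{2}v/2}}{\cosh(t\epsilon)}
 \le 2e^{t^{2}v/2-t\epsilon}
 =2\exp\Bigl[-\frac{2\epsilon^{2}N}{D\bar{c}}\Bigr].
 \label{eq:tail}
\end{equation}

Second, we bound the losses of $\rho':=\rho^{\mathrm{ENM}}_{N}$ in terms of $\|\bm{\xi}\|$.
Put $\bm{x}:=\bm{s}^{\mathrm{ENM}}_{N}-\bm{s}$.
The points $\bm{s}+u\bm{x}$ with $0\le u\le 1$ belong to $S$, so on this interval $\|u\bm{x}-\bm{\xi}\|^{2}$ is smallest at $u=1$.
Its derivative there is nonpositive, which means $\|\bm{x}\|^{2}\le\bm{x}\cdot\bm{\xi}$.
Hence $\|\bm{x}\|\le\|\bm{\xi}\|$, that is,
\begin{equation}
 \|\rho'-\rho\|_{2}\le\|\bm{\xi}\|/\sqrt{2}.
 \label{eq:proj}
\end{equation}
We have $\Delta^{\mathrm{HS}}=\|\rho'-\rho\|_{2}/\sqrt{2}$ by definition, and $\Delta^{\mathrm{T}}\le\sqrt{d}\,\|\rho'-\rho\|_{2}/2$ by the Cauchy-Schwarz inequality for the eigenvalues of $\rho'-\rho$.

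For the infidelity, take orthonormal eigenbases $\phi_{\beta}$ of $\rho$ and $\psi_{\gamma}$ of $\rho'$, with eigenvalues $\mu_{\beta}$ and $\nu_{\gamma}$.
Every row and column of $P_{\beta\gamma}:=|\langle\phi_{\beta}|\psi_{\gamma}\rangle|^{2}$ sums to one, and
$\tau:=\Tr|\sqrt{\rho}\sqrt{\rho'}|\ge\Tr[\sqrt{\rho}\sqrt{\rho'}]=\sum_{\beta,\gamma}P_{\beta\gamma}\sqrt{\mu_{\beta}\nu_{\gamma}}$.
Consequently,
\begin{align}
 \Delta^{\mathrm{IF}}=1-\tau^{2}\le 2-2\tau
 &\le\sum_{\beta,\gamma}P_{\beta\gamma}\bigl(\sqrt{\mu_{\beta}}-\sqrt{\nu_{\gamma}}\bigr)^{2}
 \le\sum_{\beta,\gamma}P_{\beta\gamma}|\mu_{\beta}-\nu_{\gamma}| \notag\\
 &\le\Bigl[d\sum_{\beta,\gamma}P_{\beta\gamma}(\mu_{\beta}-\nu_{\gamma})^{2}\Bigr]^{1/2}
 =\sqrt{d}\,\|\rho'-\rho\|_{2},
\end{align}
where the second line follows from the Cauchy-Schwarz inequality and from expanding the square.

By equation (\ref{eq:proj}), all three bounds give $\Delta(\rho',\rho)\le\sqrt{2/(bD)}\,\|\bm{\xi}\|$.
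Equation (\ref{eq:tail}) with $\epsilon=\delta\sqrt{bD/2}$ now proves the first inequality in (\ref{eq:main}).
The second holds because some $c_{\alpha}$ is at least $\bar{c}$.
$\blacksquare$

\medskip
The function $\cosh\|\bm{x}\|$, its Hessian bound, and its use along partial sums come from \cite{Pinelis}.
Bounding the second derivative of a logarithm is the familiar way to prove the scalar Hoeffding lemma \cite{Hoeffding,BLM}.
Lemma \ref{lem:avg} joins the two by expanding at the center of the ball and returning to the mean by log-convexity.
We know of no earlier statement of it, although it is close enough to these sources that one may exist.
The projection argument is standard, and its use for this estimator is due to \cite{STM}.
The overlap matrix $P$ is the device of Hoffman and Wielandt \cite{HW}, which was applied to quantum states in \cite{NS}.

\section{Confidence level for $k$ qubits}\label{app:qubits}

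We recall the constants from Appendix B of \cite{STM} and sum them.
A Pauli measurement $\sigma$ on qubit $q$ has outcomes $m_{q}=\pm1$ and $0$, with POVM elements $\eta(I\pm\sigma)/2$ and $(1-\eta)I$.
Let $\lambda_{\alpha}$ be $2^{(1-k)/2}$ times a Pauli string that acts nontrivially on a set $Q$ of $w\ge 1$ qubits.
Exactly $3^{k-w}$ settings agree with this string on $Q$, and in each of them $\prod_{q\in Q}m_{q}$ has mean $2^{(k-1)/2}\eta^{w}s_{\alpha}$.
Define
\begin{equation}
 B_{\alpha,(j,m)}:=2^{(1-k)/2}\,\eta^{-w}\,3^{w-k}\prod_{q\in Q}m_{q}
\end{equation}
for these settings $j$, and $B_{\alpha,(j,m)}:=0$ for the others.
Then $B(\bm{a}_{0}+A\bm{s})=\bm{s}$ on $S$, so $BA=I$.
Since $N/n^{(j)}=3^{k}$, we find $c_{\alpha}=2^{3-k}(3/\eta^{2})^{w}$.
There are $\binom{k}{w}3^{w}$ strings with a given $w$, and therefore
\begin{equation}
 D\bar{c}=2^{3-k}\sum_{w=1}^{k}\binom{k}{w}\Bigl(\frac{9}{\eta^{2}}\Bigr)^{w}
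 =2^{3-k}\bigl[(1+9/\eta^{2})^{k}-1\bigr].
\end{equation}
For the trace distance $bD=2^{4-k}$, and Theorem \ref{thm:main} gives equation (\ref{eq:qubits}).

\begin{thebibliography}{99}

\bibitem{STM}
T. Sugiyama, P. S. Turner, and M. Murao,
\emph{Precision-guaranteed quantum tomography},
Phys. Rev. Lett. \textbf{111}, 160406 (2013), arXiv:1306.4191.

\bibitem{Hoeffding}
W. Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\bibitem{FvdG}
C. A. Fuchs and J. van de Graaf,
\emph{Cryptographic distinguishability measures for quantum-mechanical states},
IEEE Trans. Inf. Theory \textbf{45}, 1216 (1999).

\bibitem{GKKT}
M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp,
\emph{Fast state tomography with optimal error bounds},
J. Phys. A \textbf{53}, 204001 (2020), arXiv:1809.11162.

\bibitem{Yu}
N. Yu,
\emph{Sample efficient tomography via Pauli measurements},
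arXiv:2009.04610.

\bibitem{dGK}
C. de Gois and M. Kleinmann,
\emph{User-friendly confidence regions for quantum state tomography},
arXiv:2308.01851.

\bibitem{Pinelis}
I. Pinelis,
\emph{Optimum bounds for the distributions of martingales in Banach spaces},
Ann. Probab. \textbf{22}, 1679 (1994).

\bibitem{JS}
T. Ju\v{s}kevi\v{c}ius and M. \v{S}ileikis,
\emph{Concentration inequalities for vector-valued martingales},
arXiv:2610.31449.

\bibitem{PS}
R. T. Powers and E. St{\o}rmer,
\emph{Free states of the canonical anticommutation relations},
Commun. Math. Phys. \textbf{16}, 1 (1970).

\bibitem{BLM}
S. Boucheron, G. Lugosi, and P. Massart,
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}
(Oxford University Press, 2013), Chap. 2.

\bibitem{HW}
A. J. Hoffman and H. W. Wielandt,
\emph{The variation of the spectrum of a normal matrix},
Duke Math. J. \textbf{20}, 37 (1953).

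\bibitem{NS}
M. Nussbaum and A. Szko{\l}a,
\emph{The Chernoff lower bound for symmetric quantum hypothesis testing},
Ann. Statist. \textbf{37}, 1040 (2009).

\end{thebibliography}

\end{document}
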